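\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{sassumption}{Standing assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Zg}{\mathcal{Z}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\coloneqq}

\title{\LARGE\bf Faithful distributed algorithms for average aggregative games\\ with packing constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed algorithms for Nash equilibria are run by the competing agents themselves. We ask when such an algorithm can be faithful, in the sense that no single agent gains much by falsifying its data, the messages it relays or its final strategy. We consider known undirected networks with point-to-point links, and no central operator, payments or pre-shared keys. The games are average aggregative, with Lipschitz costs, downward closed strategy sets and a fixed number of packing constraints in fixed dimension. We prove that the equilibrium error and the gain from cheating can both vanish, for all such games, exactly when an explicit parameter $\beta$ of the network vanishes. This parameter depends only on the cuts formed by one or two agents. For smooth strongly monotone games without coupling constraints, the smallest gain compatible with arbitrarily high accuracy is of order $\beta$ on every network, and a gradient method attains it. With coupling constraints, a faithful algorithm cannot in general approach the variational equilibrium. Moreover, when the dimension is part of the input, reaching any almost-Nash equilibrium faithfully at an inverse polynomial rate is PPAD-hard under randomized reductions, even for strongly monotone games.
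\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} an average aggregative game, the others matter to an agent only through the mean of all strategies. Typical examples are firms that sell in common markets and vehicles that charge from one grid. In both cases the mean is also subject to capacity limits. Parise, Gentile and Lygeros~\cite{PGL} showed that, if the game is strongly monotone, the agents can reach an almost-Nash equilibrium that respects these limits by talking only to their neighbors. Later algorithms converge exactly~\cite{GP,BBG} and, under further conditions, linearly~\cite{CFFMN}.

These results treat the agents as selfish in the game and as obedient in the algorithm. An agent has two reasons to disobey. First, the capacity limits are enforced by a multiplier, a price that nobody actually pays. Second, on a sparse network each agent forwards information about the others, so its influence on their decisions can far exceed its weight in the mean. Following~\cite{PS}, we call an algorithm \emph{faithful} if obeying it is itself an (almost) equilibrium.

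\subsection*{Main contributions}

We study one deviating agent on a known undirected network with point-to-point links, without payments or pre-shared keys. To each network we attach a number $\beta\in[1/N,1]$, where $N$ is the number of agents. It is of order one for trees and rings, and equals $1/N$ for 3-connected networks.

\emph{1) The networks that admit faithful algorithms.} Consider games with Lipschitz costs, downward closed strategy sets and $m$ packing constraints. We construct an algorithm whose equilibrium error and gain from cheating are $O((\beta\log(2/\beta))^{1/(m+2)})$ in fixed dimension. It needs neither monotonicity nor convexity. Conversely, no algorithm makes both quantities smaller than a constant times $\beta-1/N$, however much it communicates.

\emph{2) The optimal order without coupling constraints.} For smooth strongly monotone games, a projected gradient method reaches any accuracy with a gain from cheating of $O(\beta)$. This order is optimal on every network.

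\emph{3) The cost of coupling constraints.} Already within the class of games of~\cite{PGL}, and on the complete network, the variational equilibrium cannot be approached faithfully. Choosing another equilibrium does not restore efficiency: in growing dimension, a polynomial-time algorithm with inverse polynomial error and gain would solve every problem in PPAD in randomized polynomial time.

\subsection*{Comparison with the literature}

Earlier work can be grouped by what it takes on trust.

The algorithms in~\cite{PGL,GP,BBG,CFFMN} trust all agents. Work on large games trusts a mediator who collects reports and recommends strategies~\cite{KPRU,CKRW}; see also~\cite{AB} for large markets. The closest of these papers is~\cite{CKRW}, which selects equilibria of aggregative games truthfully by means of differential privacy. It involves neither a network nor a hard coupling constraint. Such a constraint matters because a slack of only $1/N$ in the mean lets a rationed agent take a whole extra unit.

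Faithful distributed optimization is obtained in~\cite{PS,TFL} through payments. Recent papers treat the manipulation of an agent's own data or gradients in distributed optimization~\cite{CEW,CW}. Mechanisms on networks are studied in~\cite{MT99,RT}, where forms of 2-connectivity allow reports to reach a designer who chooses the outcome. Here there is no designer, and each agent acts on what it has heard.

Fault-tolerant computing trusts all agents but a few. Agreement despite one traitor requires 3-connectivity~\cite{Dolev,FLM}, and the same threshold governs resilient averaging~\cite{SH}. Agreement among almost all agents requires less~\cite{DPPU}. Our parameter $\beta$ measures, on an arbitrary network, how much a failure of agreement is worth to the agent who causes it. To our knowledge this characterization is new, and so is the hardness result. Computational obstacles to truthfulness and to envy-freeness in other problems appear in~\cite{PSS,TV}.

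We borrow several tools: Byzantine broadcast~\cite{LSP,Dolev}, the gluing of executions~\cite{FLM}, a one-step form of baton passing~\cite{Saks}, serial dictatorship~\cite{SS}, a variant of the exponential mechanism~\cite{McT} in the role it has in~\cite{CKRW}, and the idea of moving few agents at a time to locate an approximate fixed point~\cite{KM}.

\textit{Organization:} Section~\ref{sec:form} contains the model, the main algorithm and the three theorems. Section~\ref{sec:aux} collects auxiliary results. The theorems are proven in Sections~\ref{sec:proof1} and~\ref{sec:proof23}. Section~\ref{sec:appl} returns to the Cournot game of~\cite{PGL}, and Section~\ref{sec:concl} concludes.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_p$ the $p$-norm. Inequalities and $\lfloor\cdot\rfloor$ act on vectors componentwise, and $t_+\defeq\max\{t,0\}$. $\Pi_{\X}$ is the projection onto $\X$, and $\one_A$ is the indicator of $A$. Logarithms are natural. For a set $S$ of agents, $\partial S$ is the set of agents outside $S$ with a neighbor in $S$.

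\section{Problem formulation and main results}
\label{sec:form}

\subsection{Average aggregative games}

There are $N\ge2$ agents. Agent $i$ selects $x^i\in\X^i\subseteq[0,1]^n$ and incurs the cost $J^i(x^i,\sigma(x))$, where $\sigma(x)\defeq\frac1N\sum_jx^j$. A profile $x\in\X\defeq\prod_i\X^i$ is \emph{feasible} if
\begin{equation}
\hat A\,\sigma(x)\le\hat b,\qquad \hat A\in\R^{m\times n},\ \hat b\in\R^m .
\label{eq:coupling}
\end{equation}
The case $m=0$ means that there is no coupling constraint.

\begin{sassumption}
$\hat A$ and $\hat b$ are nonnegative, and $\hat A$ has no zero row. Each $\X^i$ is nonempty, compact and downward closed: $0\le y\le x^i\in\X^i$ implies $y\in\X^i$. For some $L\ge1$, each $J^i:\X^i\times[0,1]^n\to\R$ satisfies
\[
|J^i(z_1,z_2)-J^i(z_1',z_2')|\le L\|z_1-z_1'\|_\infty+L\|z_2-z_2'\|_\infty .
\]
\end{sassumption}
In particular, two values of $J^i$ differ by at most $2L$.

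\begin{definition}[Nash equilibrium]
A feasible profile $x$ is an $\eps$-Nash equilibrium if
$J^i(x^i,\sigma(x))\le J^i(y,\sigma(y,x^{-i}))+\eps$
for all $i$ and all $y\in\X^i$ such that $(y,x^{-i})$ is feasible.
\end{definition}

This is the notion used in~\cite{PGL}. The next assumption is in force only where stated.

\begin{assumption}[Smoothness and monotonicity]
\label{ass:mon}
Each $\X^i$ is convex and each $J^i$ has an $L$-Lipschitz gradient. The operator $F(x)\defeq[\nabla_{x^i}J^i(x^i,\sigma(x))]_{i=1}^N$ satisfies $(F(x)-F(x'))^\top(x-x')\ge\alpha\|x-x'\|^2$ on $\X$, with $0<\alpha\le1$.
\end{assumption}

Under Assumption~\ref{ass:mon} there is exactly one feasible $\bar x$ with $F(\bar x)^\top(x-\bar x)\ge0$ for all feasible $x$. It is a Nash equilibrium, called the \emph{variational equilibrium}~\cite{PGL,FP}.

\subsection{Communication and deviations}

The agents are the vertices of a connected undirected graph $T$. The graph and the parameters $n,\hat A,\hat b,L$ (and $\alpha$, where relevant) are public. The pair $(J^i,\X^i)$ is private.

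An \emph{algorithm} gives each agent a program that runs for a fixed number of synchronous rounds. In each round the agent sends a separate message to each neighbor. After the last round it plays a point of $\X^i$. The program may use the public data, the agent's identity and private data, independent private randomness, and the messages received. It must be defined for all incoming messages.

A \emph{deviation} of agent $k$ replaces its program by any other, which may depend on the private data of all agents. The other agents keep their programs and are called \emph{honest}. As in the definition of equilibrium, the deviator is bound by~\eqref{eq:coupling}: we set its cost to $+\infty$ if the final profile is infeasible.

\begin{definition}[Accuracy and faithfulness]
On a class of games, an algorithm is
\begin{enumerate}
\item $\eps$-\emph{accurate} if in every game its output is surely an $\eps$-Nash equilibrium when all agents are honest;
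\item $\eta$-\emph{faithful} if in every game no deviation of a single agent lowers that agent's expected cost by more than $\eta$.
\end{enumerate}
\end{definition}

\begin{definition}[Pockets and exposure]
A \emph{pocket} is a nonempty connected set $C$ of agents with $|C|\le N/2$ and $|\partial C|\le2$. Let $\chi$ be the maximum of $|S|/|\partial S|$ over all nonempty $S$ with $|S|\le N/2$ whose connected components are pockets. Set $\chi=0$ if there is no pocket. The \emph{exposure} of $T$ is
\[
\beta\defeq(1+\chi)/N .
\]
\end{definition}

The agents in a pocket hear the rest of the network through at most two neighbors. If these two disagree, no third one can break the tie.

\subsection{Main results}

In Algorithm~\ref{alg:main} the agents draw a forecast $s$ of the mean and then take the available capacity in a fixed order. Communication goes through designated agents called \emph{heads}. The heads, the numbering of the agents and the procedures \textsc{Gather}, \textsc{Announce} and \textsc{Scatter} are constructed in Section~\ref{sec:clusters}. The other ingredients depend on a mesh $h$ with $1/h\in\mathbb N$.

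\emph{Forecasts.} Put $d\defeq\lfloor8\beta N\rfloor$, $P\defeq\lceil N/d\rceil$ and
\[
\Zg\defeq\{0,h,2h,\dots,1\}^n,\quad \Fc\defeq\{0,\tfrac hP,\tfrac{2h}P,\dots,1\}^n .
\]
Agent $i$ rounds a forecast $s\in\Fc$ to
\begin{equation}
s^i\defeq h\Big\lfloor\frac sh+\frac{c_i}{P}\Big\rfloor\in\Zg,\qquad c_i\defeq\Big\lfloor\frac{i-1}d\Big\rfloor ,
\label{eq:round}
\end{equation}
where $c_i/P$ is added to each coordinate. Then $\|s^i-s\|_\infty\le h$.

\emph{Reports.} A report specifies, for each $z\in\Zg$, a strict ranking of a subset of $\Zg$ that contains $0$. The truthful report of agent $i$ ranks $\X^i\cap\Zg$ by increasing $J^i(\cdot,z)$, with ties broken lexicographically.

\emph{Serial allocation.} Given a list $R$ of reports and $s\in\Fc$, define $x(R,s)$ for $i=1,\dots,N$ in turn. The point $x^i$ is the first one in the ranking of agent $i$ at $s^i$ that satisfies
\begin{equation}
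\textstyle\hat Ax^i\le N\hat b-\sum_{j<i}\hat Ax^j .
\label{eq:menu}
\end{equation}
The point $0$ always qualifies.

\emph{Selection.} With $p\defeq\lceil\log|\Fc|\rceil$, let $\pi_R$ be the probability distribution on $\Fc$ proportional to $u_R(s)^p$, where
\begin{equation}
u_R(s)\defeq\big(2h-\|\sigma(x(R,s))-s\|_\infty\big)_+ .
\label{eq:weights}
\end{equation}

\begin{algorithm}
\caption{Faithful equilibrium seeking}
\label{alg:main}
1) The heads \textsc{Gather} the list $R$ of reports.\\
2) The first head picks another head uniformly at random and \textsc{Announces} it as leader.\\
3) The leader draws $s$ from $\pi_R$ and \textsc{Announces} it.\\
4) The heads compute and \textsc{Scatter} $x(R,s)$.\\
5) Agent $i$ plays the point received if it lies in $\X^i$, and $0$ otherwise.
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every network $T$ the following hold.
\begin{enumerate}
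\item There is an algorithm that is $\eps$-accurate and $\eps$-faithful on all games satisfying the standing assumption, with
\[
\eps\le C L\,\big(\beta\log(2/\beta)\big)^{1/(m+2)} .
\]
The constant $C$ depends only on $n$, $m$ and $\hat A$.
\item If an algorithm is $\eps$-accurate and $\eta$-faithful on the quadratic games with $n=1$, $m=0$ that satisfy Assumption~\ref{ass:mon} with $L=13$, $\alpha=1/3$, then
\[
\eta+32\,\eps\ge\beta-1/N .
\]
\end{enumerate}
Hence, along a sequence of networks with $N\to\infty$, one can achieve $\eps+\eta\to0$ for every fixed $n,\hat A,\hat b,L$ if and only if $\beta\to0$.
\end{theorem}

For monotone games without coupling constraints the lower bound is attained.

\begin{theorem}
\label{thm:free}
Consider the games with $m=0$ that satisfy Assumption~\ref{ass:mon}, on any network $T$.
\begin{enumerate}
\item For each $\eps\in(0,1/N]$ there is an $\eps$-accurate algorithm that is $(64\sqrt n\,L^2\beta/\alpha)$-faithful. It performs $O((L/\alpha)^2\log(nL/\eps))$ projected gradient steps and exchanges only strategies and their averages.
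\item Let $n=1$, $L=13$, $\alpha=1/3$, and let $\eps$ be small enough in terms of $N$. Then every $\eps$-accurate and $\eta$-faithful algorithm has $\eta\ge\beta/3$.
\end{enumerate}
\end{theorem}

The last theorem shows that this favorable picture does not survive coupling constraints.

\begin{theorem}
\label{thm:hard}
Consider the games that satisfy Assumption~\ref{ass:mon} and have $\X^i=[0,1]^n$, twice continuously differentiable piecewise polynomial costs, and constraints $\sigma(x)\le K$ with $K\in(0,1]^n$.
\begin{enumerate}
\item On any network, suppose that for these games the honest output of an $\eta$-faithful algorithm is feasible and within $\zeta$ of the variational equilibrium in $\|\cdot\|_\infty$. Then $\eta\ge5/72-2\zeta$, already for $n=1$.
\item Suppose that a randomized algorithm for complete networks runs in time polynomial in $N$ and in the size of the formulas describing the game. Suppose that on these games it is $\eps$-accurate and $\eps$-faithful with
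\[
\eps\le\Big(\frac{nL}{\alpha\min_vK_v}\Big)^{c_1}N^{-c_2}
\]
for some constants $c_1,c_2>0$. Then every problem in PPAD can be solved in randomized polynomial time.
\end{enumerate}
\end{theorem}

The games in Theorem~\ref{thm:hard} satisfy all the assumptions that~\cite{PGL} places on costs and constraints.

\section{Auxiliary results}
\label{sec:aux}

\subsection{Clusters and reliable communication}
\label{sec:clusters}

\begin{lemma}
\label{lem:clusters}
If $\beta\le1/32$, the agents can be partitioned into at least four connected clusters of size at most $d$. Each cluster has one head, and any two heads are adjacent or joined by three internally disjoint paths.
\end{lemma}

\begin{proof}
Every pocket has at most $2\chi\le N/16$ agents. We first show that distinct inclusion-maximal pockets $C,C'$ are disjoint and non-adjacent. Otherwise $C\cup C'$ is connected. Since neither set contains the other, $\partial C$ meets $C'$ and $\partial C'$ meets $C$. Thus
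\[
\partial(C\cup C')=(\partial C\setminus C')\cup(\partial C'\setminus C)
\]
has at most two elements, and $C\cup C'$ is a larger pocket. This is a contradiction.

Let the heads be the agents that lie in no pocket. By the above, the boundary of a maximal pocket consists of heads. If the removal of at most two agents separated two heads, the smaller of their two components would be a pocket. Menger's theorem therefore gives the three paths.

Let $S$ be the union of a nonempty family of maximal pockets. We claim that $|S|\le4\chi|\partial S|$. This is clear if $|S|\le N/2$. Otherwise a subfamily has a union $S'$ with $N/4\le|S'|\le N/2$. Since $\partial S'\subseteq\partial S$, we get $|S|\le4|S'|\le4\chi|\partial S|$.

Each pocket is adjacent to at most two heads. Hence, for some head in $\partial S$, the pockets of the family adjacent to it have total size at most $2|S|/|\partial S|\le8\chi$. Start with the family of all maximal pockets, assign these pockets to that head, delete them from the family, and repeat. No head is selected twice. Each head and the pockets assigned to it, if any, form a connected cluster of size at most $1+8\chi\le8\beta N$. There are at least $1/(8\beta)\ge4$ clusters.
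\end{proof}

Fix a spanning tree of each cluster, rooted at its head. Number the agents so that \emph{every agent precedes its descendants}. Let $D(k)$ consist of $k$ and its descendants. Then $|D(k)|\le d$, and $D(k)$ contains no agent $j<k$.

\begin{lemma}
\label{lem:comm}
If $\beta\le1/32$, there are three procedures with the following properties under every deviation of an agent $k$.
\begin{itemize}
\item \textsc{Announce}: a head $j$ sends a value. All honest heads obtain the same value, which is the one sent if $j\ne k$.
\item \textsc{Gather}: every agent submits an item. All honest heads obtain the same list, which is correct outside $D(k)$.
\item \textsc{Scatter}: every agent outside $D(k)$ obtains the item that its head addresses to it.
\end{itemize}
\end{lemma}

\begin{proof}
Missing or malformed values are always replaced by a fixed admissible default. Two honest heads communicate without error, either directly or by a majority vote over three disjoint paths.

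\textsc{Announce} is the protocol of~\cite{LSP}. Let $M\ge4$ be the number of heads. The sender transmits its value to the other $M-1$ heads, who then tell one another what they received. Each adopts the strict majority of its $M-1$ values, or the default if there is none. If the sender deviates, they all hold the same $M-1$ values. If not, at least $M-2>(M-1)/2$ of the values held by an honest head are correct.

In \textsc{Gather}, items travel up the trees, and a parent accepts from a child $j$ only the items of $D(j)$. Each head then announces the items of its cluster. In \textsc{Scatter}, items travel down the trees. In both cases $k$ lies on the tree path between an agent and its head only if that agent is in $D(k)$.
\end{proof}

\subsection{Stability of serial allocation}

One changed choice can alter what is left for all later agents. The next lemma bounds this cascade independently of $N$ and $\hat b$. It requires no constraint qualification. Let $a$ be the largest row sum of $\hat A$ and $a_0$ its smallest positive entry. Put
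\[
\omega\defeq a/(a_0h),\qquad\kappa\defeq3(1+\omega)^m ,
\]
with $\kappa\defeq3$ if $m=0$.

\begin{lemma}
\label{lem:cascade}
Consider two runs of serial allocation in which all but at most $q\ge1$ agents use the same ranking. Then at most $\kappa q$ agents receive different points.
\end{lemma}

\begin{proof}
Suppose an agent has the same ranking in both runs and receives different points. The better ranked of the two points, say $y$, violates some row $v$ of~\eqref{eq:menu} in the run where it is not chosen. Charge the agent to one such row. In that run the remaining capacity of row $v$ is less than $(\hat Ay)_v\le a$. Also $(\hat Ay)_v>0$ and $y\in\Zg$, so in the other run the agent uses at least $a_0h$ of row $v$.

Order the charged rows by the time of their first charge. Let $q_l$ be $q$ plus the total number of agents ever charged to the first $l$ rows. Before the first charge to row $l+1$, at most $q_l$ agents have received different points. At that moment the two remaining capacities of this row differ by at most $aq_l$, and one of them is less than $a$. Their sum is thus at most $a(q_l+2)$.

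This sum never increases, stays nonnegative, and drops by at least $a_0h$ with each charge to the row. Hence $q_{l+1}\le q_l+\omega(q_l+2)$. By induction, $q_l+2\le(q+2)(1+\omega)^l\le\kappa q$ for all $l\le m$.
\end{proof}

\subsection{Stability of the forecast}

We will choose $h$ so that
\begin{equation}
2np\,\kappa\,d\le Nh^2 .
\label{eq:mesh}
\end{equation}

\begin{lemma}
\label{lem:forecast}
Under~\eqref{eq:mesh}, $\pi_R$ is well defined for every list $R$. If $R$ and $R'$ differ in at most $d$ reports, the total variation distance between $\pi_R$ and $\pi_{R'}$ is at most $3h$.
\end{lemma}

\begin{proof}
Let $f(s)\defeq\sigma(x(R,s))$. Increasing one coordinate of $s$ by $h/P$ changes~\eqref{eq:round} for only one value of $c_i$, hence for at most $d$ agents. By Lemma~\ref{lem:cascade}, the values of $f$ at two vertices of a cell of $\Fc$ differ by at most $\kappa nd/N$ in $\|\cdot\|_\infty$.

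The multilinear interpolation of $f$ maps $[0,1]^n$ continuously into itself, so it has a fixed point by Brouwer's theorem. A vertex $s$ of a cell containing this point satisfies
\[
\|f(s)-s\|_\infty\le\kappa nd/N+h/P\le2\kappa nd/N\le h .
\]
Therefore $\|u_R\|_p\ge h$, and $\pi_R$ is well defined.

Write $u=u_R$ and $u'=u_{R'}$, and assume by symmetry that $\|u\|_p\ge\|u'\|_p$. Lemma~\ref{lem:cascade} gives
\[
\|u-u'\|_p\le|\Fc|^{1/p}\kappa d/N\le3\kappa d/N .
\]
By convexity, $(u^p-u'^p)_+\le p\,u^{p-1}|u-u'|$ pointwise. By H\"older's inequality, the total variation distance is at most
\[
\frac{\sum_s(u(s)^p-u'(s)^p)_+}{\|u\|_p^p}\le\frac{p\|u-u'\|_p}{\|u\|_p}\le\frac{3p\kappa d}{Nh}\le3h .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof1}

We prove the two statements in turn. The final equivalence follows from them at once.

\subsection{Accuracy and faithfulness of Algorithm~\ref{alg:main}}

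\emph{Choice of the mesh.} Suppose that $\beta\le1/32$ and $\beta\le h\le1$. Then $P\le1/\beta$, $p\le3n\log(2/\beta)$ and $d/N\le8\beta$. Also $\kappa h^m$ is bounded in terms of $m$ and $\hat A$. Hence there is $C_0\ge64$, depending only on $n,m,\hat A$, such that~\eqref{eq:mesh} holds whenever
\[
h\ge h_0\defeq\big(C_0\beta\log(2/\beta)\big)^{1/(m+2)} .
\]
If $h_0>1$, let every agent play $0$. This is $2L$-accurate and $2L$-faithful, which suffices. If $h_0\le1$, then $\beta\le1/32$ and $h_0\ge\beta$. We take $h\defeq1/\lfloor1/h_0\rfloor\in[h_0,2h_0]$, and show that Algorithm~\ref{alg:main} is $8Lh$-accurate and $16Lh$-faithful. Note that~\eqref{eq:mesh} implies $2d/N\le h$.

\emph{A common estimate.} Let $R$ be the list of truthful reports. Fix an agent $k$ and put $V(s)\defeq J^k(x^k(R,s),s^k)$. Suppose that $y\in\X^k$ satisfies
\begin{equation}
\textstyle\hat Ay\le N\hat b-\sum_{j<k}\hat Ax^j(R,s).
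\label{eq:avail}
\end{equation}
The point $h\lfloor y/h\rfloor$ lies in $\X^k\cap\Zg$ and also satisfies~\eqref{eq:avail}, so it was available to $k$. Consequently, for all $z\in[0,1]^n$,
\begin{equation}
\|z-s\|_\infty\le3h\ \Rightarrow\ J^k(y,z)\ge V(s)-5Lh .
\label{eq:low}
\end{equation}
On the other hand, by~\eqref{eq:weights}, every $s$ in the support of $\pi_R$ satisfies
\begin{equation}
J^k\big(x^k(R,s),\sigma(x(R,s))\big)\le V(s)+3Lh .
\label{eq:up}
\end{equation}

\emph{Accuracy.} The honest output $x=x(R,s)$ is feasible by~\eqref{eq:menu}. If $(y,x^{-k})$ is feasible, then $y$ satisfies~\eqref{eq:avail}, because later agents use nonnegative amounts. Moreover $\|\sigma(y,x^{-k})-s\|_\infty\le2h+1/N\le3h$. By~\eqref{eq:low} and~\eqref{eq:up}, $x$ is an $8Lh$-Nash equilibrium.

\emph{Faithfulness.} Let $k$ deviate. After step~1 the honest heads hold a common list $R'$ that agrees with $R$ outside $D(k)$.

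If $k$ is the first head, or is not a head, the leader is honest. Otherwise $k$ becomes leader with probability $1/(M-1)\le2d/N\le h$, where $M\ge N/d$ is the number of heads.

Condition on any history up to the end of step~2 in which the leader is honest. Then $s$ has law $\pi_{R'}$, and every $j\notin D(k)$ plays $x^j(R',s)$. The realized mean is therefore within $2h+d/N\le3h$ of $s$.

All agents $j<k$ lie outside $D(k)$, and their allocations depend only on $s$ and on the reports of agents before $k$. They therefore play $x^j(R',s)=x^j(R,s)$. So the strategy of $k$ satisfies~\eqref{eq:avail}, or else its cost is infinite. By~\eqref{eq:low} and Lemma~\ref{lem:forecast}, its conditional expected cost is at least
\[
\E_{\pi_{R'}}V-5Lh\ \ge\ \E_{\pi_R}V-11Lh .
\]
When $k$ is leader, its cost is at least $\E_{\pi_R}V-2L$. Its expected cost is thus at least $\E_{\pi_R}V-13Lh$. By~\eqref{eq:up}, it gains at most $16Lh$. \hfill$\blacksquare$

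\begin{remark}
The proof uses feasibility of a deviation only through~\eqref{eq:avail}: the deviator cannot take capacity already given to its predecessors. The bound therefore persists if the deviator observes all messages and chooses its strategy last.
\end{remark}

\subsection{The lower bound}
\label{sec:lower}

We may assume that $\chi>0$ and $\eps\le1/12$. Let $S$ attain the maximum that defines $\chi$.

\emph{Two games.} Let $\X^i=[0,1]$, and write $u^i\defeq2x^i-1$ and $\bar u\defeq2\sigma(x)-1$. For $\theta\in\{-1,1\}$ and $\gamma\defeq3/2$, the game $\G^\theta$ has costs
\begin{equation}
J^i=\begin{cases}
\frac12(u^i)^2-2\theta u^i+\theta\bar u,& i\notin S,\\[2pt]
\frac12(1+\frac\gamma N)(u^i)^2-\gamma u^i\bar u,& i\in S.
\end{cases}
\label{eq:twogames}
\end{equation}
Only the agents outside $S$ have costs that depend on $\theta$. The total derivative of $J^i$ in $u^i$ is $u^i-2\theta+\theta/N$ outside $S$, and $u^i-\gamma\bar u$ in $S$. With $\phi\defeq|S|/N\le1/2$, the symmetric part of the Jacobian of these derivatives has smallest eigenvalue $1-\gamma(\phi+\sqrt\phi)/2>1/12$. Returning to $x$ multiplies second derivatives by four. The assumptions thus hold with $\alpha=1/3$ and $L=13$.

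We claim that every $\eps$-Nash equilibrium of $\G^\theta$ satisfies
\begin{equation}
\theta\bar u\ge1-32\eps .
\label{eq:sat}
\end{equation}
By symmetry take $\theta=1$. Outside $S$ the derivative is at most $-1/2$, so $u^i\ge1-2\eps$. Let $u_0$ be the smallest value in $S$. If $u_0\ge1-2\eps$ we are done. Otherwise $\bar u\ge(u_0+1-2\eps)/2$, and the agent playing $u_0$ has derivative at most
\[
u_0/4-3/4+3\eps/2\le-3/8 .
\]
Its second derivative is at most one. Moving up by $t=(1-u_0)/8\le1/4$ saves it at least $3t/8-t^2/2\ge t/4$. Hence $1-u_0\le32\eps$, which proves~\eqref{eq:sat}.

Now let an agent $k\notin S$ deviate in $\G^\theta$ and finally play $u^k=\theta$. This value minimizes the first two terms of its cost. By~\eqref{eq:sat} and faithfulness, under any such deviation
\begin{equation}
\frac1N\sum_{j}\E[1-\theta u^j]\le\eta+32\eps .
\label{eq:loss}
\end{equation}
Every term of the sum is nonnegative. Thus the agents who are not misled cannot compensate for those who are.

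\emph{Gluing the executions.} For each $k\in\partial S$ and each $\theta$, take a copy of the network with $k$ deleted, whose agents run their honest programs for $\G^\theta$. Call this copy the world $(k,\theta)$.

For each component $C$ of $S$, write $\partial C=\{k,l\}$, with $l=k$ if $|\partial C|=1$. For both values of $\theta$, identify the copy of $C$ in world $(k,\theta)$ with its copy in world $(l,-\theta)$. This is possible because the programs in $C$ do not depend on $\theta$.

If $l\ne k$, the shared copy of $C$ is linked to agent $l$ of world $(k,\theta)$ and to agent $k$ of world $(l,-\theta)$. Each link of each program therefore has at most one partner. Links without a partner deliver the empty message. Run the whole system with independent randomness.

World $(k,\theta)$ is connected to the rest of the system only through links that lead to $k$ in $T$. In the true network, agent $k$ can thus simulate the rest of the system, send the resulting messages, and play $u^k=\theta$. Under this deviation, the strategies of the other agents have the same law as in world $(k,\theta)$. So~\eqref{eq:loss} holds in each of the $2|\partial S|$ worlds.

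Every $j\in S$ has a copy that belongs to two worlds of opposite signs. This copy contributes $\E[1-u^j]+\E[1+u^j]=2$ to their two sums. Adding~\eqref{eq:loss} over all worlds gives
\[
2|S|/N\le2|\partial S|\,(\eta+32\eps).
\]
Hence $\eta+32\eps\ge\chi/N=\beta-1/N$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:free} and~\ref{thm:hard}}
\label{sec:proof23}

\subsection{Proof of Theorem~\ref{thm:free}}

1) Put $G^i\defeq\nabla_{z_1}J^i+\frac1N\nabla_{z_2}J^i$, so that the $i$th block of $F(x)$ is $G^i(x^i,\sigma(x))$. The map $G^i$ is $2L$-Lipschitz and $F$ is $4L$-Lipschitz. For $\tau\defeq\alpha/(16L^2)$, the map $x\mapsto\Pi_\X[x-\tau F(x)]$ fixes $\bar x$. It is a contraction with factor
\[
\sqrt{1-\alpha^2/(16L^2)}\le\rho\defeq1-\alpha^2/(32L^2).
\]

Suppose that $\beta\le1/32$, and start from $x=0$. In each iteration the heads \textsc{Gather} the strategies, as points of $[0,1]^n$, and \textsc{Scatter} their mean $\hat\sigma$. Each agent then updates
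\[
x^i\leftarrow\Pi_{\X^i}[x^i-\tau G^i(x^i,\hat\sigma)] .
\]
Stop at the first $t$ for which $\xi\defeq\sqrt{Nn}\,\rho^t\le\eps/(3L)$. Since $N\le1/\eps$, this $t$ has the stated order.

If all agents are honest, then $\|x-\bar x\|\le\xi$. So $x$ is a $3L\xi$-Nash equilibrium, and agent $k$ pays at most $J^k(\bar x^k,\sigma(\bar x))+2L\xi$.

Let $k$ deviate. Let $\tilde x$ be the current profile with the blocks in $D(k)$ replaced by those of $\bar x$. Every agent outside $D(k)$ receives a value with $\|\hat\sigma-\sigma(\tilde x)\|\le8\beta\sqrt n$. One iteration therefore gives
\[
\|\tilde x^+-\bar x\|\le\rho\|\tilde x-\bar x\|+16\tau L\beta\sqrt{Nn} .
\]
Summing the geometric series, the final realized mean $\sigma'$ satisfies
\[
\|\sigma'-\sigma(\bar x)\|_\infty\le\Delta\defeq8\beta+\xi+32\sqrt n\,L\beta/\alpha .
\]
Since $\bar x$ is a Nash equilibrium, every $y\in\X^k$ satisfies
\begin{align*}
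J^k(y,\sigma')&\ge J^k(y,\sigma(y,\bar x^{-k}))-L(\Delta+1/N)\\
&\ge J^k(\bar x^k,\sigma(\bar x))-L(\Delta+1/N).
\end{align*}
As $3L\xi\le\eps\le1/N\le\beta$, the gain is at most $42\sqrt nL^2\beta/\alpha$.

If $\beta>1/32$, run the same iteration and compute the mean along a spanning tree. No deviation gains more than $2L\le64L\beta$.

2) Theorem~\ref{thm:main} gives $\eta\ge\beta-1/N-32\eps$. For a second bound, use the costs~\eqref{eq:twogames} with $S=\{2,\dots,N\}$ and $\gamma=1/2$. These games belong to the same class. In their unique equilibrium, $u^1=\theta$ and $u^j=\theta/(N+1)$ for $j\ge2$. By compactness, $\eps$-Nash equilibria converge to this point as $\eps\to0$.

When $\theta=1$, agent~1 can run its program for $\theta=-1$ and then play $u^1=1$. As $\eps\to0$, its gain tends to
\[
\frac{2(N-1)}{N(N+1)}\ge\frac2{3N},
\]
uniformly over the algorithms. The claim follows because $\max\{\beta-\frac1N,\frac2{3N}\}\ge\frac25\beta$. \hfill$\blacksquare$

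\subsection{Proof of Theorem~\ref{thm:hard}}

1) Let $n=1$, $K=1/2$ and $J^i=\frac12(1-x^i)^2$. At the variational equilibrium every agent plays $1/2$ and pays $1/8$. Let agent~1 run its program with the cost $2J^1$. The variational equilibrium of that game has
\[
1-\bar x^1=\frac{N}{2(2N-1)}\le\frac13 ,
\]
where the true cost of agent~1 is at most $1/18$. The output is feasible and $J^1$ is 1-Lipschitz. The gain is thus at least $\frac18-\frac1{18}-2\zeta$.

2) We reduce from the threshold games of~\cite{PP}.

\begin{proposition}[\cite{DFHM}]
\label{prop:threshold}
Given a directed graph on $\{1,\dots,r\}$ with in-neighbor sets $\mathcal N_v$, it is PPAD-hard to find $z\in[0,1]^r$ such that, for all $v$,
\begin{align}
\textstyle\sum_{l\in\mathcal N_v}z_l>0.6\ &\Rightarrow\ z_v\le0.1,\label{eq:hi}\\
\textstyle\sum_{l\in\mathcal N_v}z_l<0.4\ &\Rightarrow\ z_v\ge0.9.\label{eq:lo}
\end{align}
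\end{proposition}

Each node will have a scarce input, a few producers who turn it into an output, and many consumers. The consumers want the input only when the outputs of $\mathcal N_v$ are high. The producers have much steeper costs, which makes the game monotone. A faithful algorithm cannot favor them, since a consumer can pose as a producer.

\emph{The game.} Put $\delta\defeq1/(500r)$ and $\mu\defeq\delta/r$. Let $n=2r$, and write $x^i=(y^i,w^i)$ with inputs $y^i\in[0,1]^r$ and outputs $w^i\in[0,1]^r$. Each input has capacity $2\mu$. Each output has capacity $1$, which is no restriction. Define
\[
I_v\defeq\frac1{\mu N}\sum_{l\in\mathcal N_v}\sum_{j}w^j_l,\qquad
I^i_v\defeq\frac1{\mu N}\sum_{l\in\mathcal N_v}\sum_{j\ne i}w^j_l .
\]
Note that $I_v^i$ is a linear function of $\sigma(x)-x^i/N$. Fix a twice continuously differentiable piecewise polynomial $\varphi:\R\to[0,1]$ that equals $0$ on $(-\infty,0.4]$ and $1$ on $[0.5,\infty)$. Let $\ell$ be an integer Lipschitz constant of $\varphi$. Put $\Lambda\defeq\ell r/(\delta\mu)$ and $\Gamma\defeq3\Lambda^2$.

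A \emph{producer} and a \emph{consumer} of node $v$ have the respective costs
\begin{align*}
&\tfrac\Gamma2\big[(y^i_v-1)^2+(w^i_v-y^i_v)^2+\|x^i_{\rm rest}\|^2\big],\\
&\tfrac12(y^i_v)^2-\tfrac1\delta\,\varphi(I^i_v)\,y^i_v+\tfrac\Gamma2\|x^i_{\rm rest}\|^2 .
\end{align*}
Here $x^i_{\rm rest}$ omits $y^i_v$ and $w^i_v$ for a producer, and only $y^i_v$ for a consumer. These costs and their gradients have a Lipschitz constant $L$ that is polynomial in $r$ and independent of $N$.

\emph{Monotonicity.} Assign these $2r$ types to the agents in any way. Split $x-x'$ into $\Delta_1$, formed by the coordinate $y^i_v$ of each consumer $i$ of each node $v$, and the remainder $\Delta_2$. The terms with $\varphi$ enter only the coordinates of $F$ that belong to $\Delta_1$. Each $I^i_v$ changes by at most $\sqrt{r/N}\,\|\Delta_2\|/\mu$, so together these terms change by at most $\Lambda\|\Delta_2\|$ in norm. The Hessian of a producer's cost has eigenvalues at least $\Gamma/3$. Hence $(F(x)-F(x'))^\top(x-x')$ is at least
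\[
\|\Delta_1\|^2-\Lambda\|\Delta_1\|\|\Delta_2\|+\Lambda^2\|\Delta_2\|^2\ge\tfrac12\|x-x'\|^2 .
\]
So Assumption~\ref{ass:mon} holds with $\alpha=1/2$ for every assignment.

\emph{The reduction.} Choose $N\ge10^5r/\mu$, polynomial in $r$, so large that the assumed bound gives $\eps\le(\delta\mu)^2/2$. Draw the types independently. For each $v$, an agent is a producer of $v$ with probability $\mu$, and a consumer of $v$ with probability $(1-\delta)/r$. Simulate the algorithm with all agents honest, and return
\[
z_v\defeq\min\Big\{1,\ \frac1{\mu N}\sum_iw^i_v\Big\}.
\]
This takes time polynomial in $r$. We show that $z$ satisfies~\eqref{eq:hi} and~\eqref{eq:lo} with probability at least $0.8$.

An agent can always lower an input or change an output without violating feasibility. Since $\sqrt{2\eps}\le\delta\mu$, every $\eps$-Nash equilibrium has two properties.
\begin{itemize}
\item[(a)] Producers of $v$ have $|w^i_v-y^i_v|\le\delta\mu$. All other agents have $w^i_v\le\delta\mu$.
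\item[(b)] If $I_v<0.4$, all agents other than the producers of $v$ have $y^i_v\le\delta\mu$.
\end{itemize}

\emph{Implication~\eqref{eq:lo}.} By Chebyshev's inequality and a union bound, with probability at least $0.9$ every node has between $0.99\mu N$ and $1.01\mu N$ producers. Assume this, and let $\sum_{l\in\mathcal N_v}z_l<0.4$. None of these $z_l$ is truncated, so $I_v<0.4$.

By (b), the unused amount of input $v$ is at least $(2-1.01-\delta)\mu N\ge1$. Each producer of $v$ can therefore move to a strategy of cost zero, so its cost is at most $\eps$. This gives $w^i_v\ge1-2\delta$, and $z_v\ge0.99(1-2\delta)\ge0.9$.

\emph{Implication~\eqref{eq:hi}.} Let $H_v$ be the event $I_v>0.6$, which contains the premise of~\eqref{eq:hi}. On $H_v$ we have $\varphi(I^i_v)=1$ for all $i$, because $I_v-I^i_v\le r/(\mu N)\le0.1$. Let $\mathsf P^i_v$ and $\mathsf C^i_v$ be the events that $i$ is a producer and a consumer of $v$.

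An honest consumer $i$ of $v$ pays at least $-y^i_v/\delta$. It can instead run the program of a producer of $v$, keep the resulting $y^i_v$, and set its other coordinates to zero. The final profile is feasible and $I^i_v$ is unaffected. Its cost is then at most $\frac12-y^i_v\one_{H_v}/\delta$, evaluated at the honest output of the game in which $i$ is a producer of $v$.

Apply faithfulness and average over the types of the other agents, which are independent of the type of $i$. Since $\eps\le1/2$,
\[
\E[y^i_v\one_{H_v}\mid\mathsf P^i_v]\le\E[y^i_v\mid\mathsf C^i_v]+\delta\le\frac{r}{1-\delta}\,\E[y^i_v]+\delta .
\]
By (a) and the capacity constraint $\frac1N\sum_iy^i_v\le2\mu$,
\begin{align*}
\E[z_v\one_{H_v}]&\le\delta+\frac1N\sum_i\E[y^i_v\one_{H_v}\mid\mathsf P^i_v]\\
&\le2\delta+\frac{2\mu r}{1-\delta}\le5\delta .
\end{align*}
By Markov's inequality,~\eqref{eq:hi} fails at $v$ with probability at most $50\delta=1/(10r)$.

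Both implications thus hold at all nodes with probability at least $0.8$. Proposition~\ref{prop:threshold} completes the proof. \hfill$\blacksquare$

\section{Application: Cournot game with transportation costs}
\label{sec:appl}

\subsection{Verifying the assumptions}

In the Cournot game of~\cite{PGL}, each firm ships its product over a road network to $V$ markets, and the mean sales are capped in each market. Fix the road network. Assume that production capacities and marginal costs are uniformly bounded, and that the inverse demand is Lipschitz.

Take the vector of sales as the strategy, rescaled to lie in $[0,1]^V$. Let each firm produce and route its sales at least cost. The set of feasible sales is downward closed: decompose a flow into paths and cycles, and reduce the paths that end at a given market. By Hoffman's error bound~\cite{Hoffman}, the least cost is Lipschitz in the sales, uniformly over the firms.

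The standing assumption thus holds with $n=m=V$ and $\hat A=I$, and the first part of Theorem~\ref{thm:main} applies. No condition on the curvature of demand is needed.

\subsection{Exposure of some networks}

\emph{Trees.} Removing a centroid leaves pockets with a single common neighbor. Some of them have total size between $N/4$ and $N/2$, so $\beta>1/4$.

\emph{Rings.} An arc of $\lfloor N/2\rfloor$ agents is a pocket, so again $\beta>1/4$. The two simulations in~\cite{PGL} use a path and a ring. On neither family can an algorithm for general average aggregative games become accurate and faithful as $N$ grows.

\emph{3-connected networks.} For $N\ge5$ there is no pocket, so $\beta=1/N$. An example of degree three consists of two rings of equal length with corresponding agents joined.

\emph{Subdivided complete graphs.} Place one extra agent on each edge of a complete graph on $q\ge5$ agents. The pockets are exactly the single extra agents, and $\chi$ is of order $q$. Thus $\beta$ is of order $N^{-1/2}$, although no two agents can cut off more than one other agent.

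\section{Conclusions and future work}
\label{sec:concl}

In our model, the exposure of the network decides whether selfish agents can be relied on to compute their own equilibrium. Coupling constraints of packing type leave this criterion unchanged. They do rule out the variational equilibrium, and they make faithful computation PPAD-hard even under strong monotonicity.

Several questions remain. With coupling constraints, our bounds leave a gap between the exponents $1$ and $1/(m+2)$ of $\beta$. Algorithm~\ref{alg:main} takes time exponential in $n$ and discloses preferences to the heads. Theorem~\ref{thm:hard} limits how efficient a general replacement can be, but special classes of games may do better. Finally, coalitions, directed links, local broadcast and payments change the model, and each calls for its own network parameter.

\end{document}
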